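# THE BEST TAIL BOUND AT LARGE THRESHOLDS FOR LINEAR COMBINATIONS OF BOUNDED RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

Consider a finite sum $S(\theta)=\sum\theta_iY_i$, where $\sum\theta_i^2=1$ and the $Y_i$ are independent, with $EY_i=0$ and $|Y_i|\le1$. Write $N_{n,\mu}$ for a sum of $n$ independent $\pm1$ variables of mean $\mu$. Given a large $\alpha$, let $(n,m)$ range over the pairs of integers of equal parity with $\alpha^6/50\le n\le\alpha^6/10$ and $|m-\alpha\sqrt n|\le2$, and let $\mu=\mu_{n,m}$ solve $n\mu+\alpha\sqrt n(1+|\mu|)=m$.

THEOREM. *There is an absolute constant $\alpha_0$ such that, for $\alpha\ge\alpha_0$,*

$$P\{S(\theta)\ge\alpha\}\le\max_{(n,m)}P\{N_{n,\mu}\ge m\},\qquad P\{|S(\theta)|\ge\alpha\}\le\max_{(n,m):\,m\ge\alpha\sqrt n}P\{|N_{n,\mu}|\ge m\}.$$

*Each bound is attained by identically distributed two-point variables with equal weights. Each equals the corresponding normal tail multiplied by $1+3\alpha^{-2}+\frac{21}2\alpha^{-4}+O(\alpha^{-9/2})$.*

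The constant $\alpha_0$ is not computed.

*Key words and phrases.* Probability inequality, bounded random variables, extremal distribution, binomial distribution.

## 1. Introduction

Let $S(\theta)$ be as above, and let $Z$ be standard normal, with density $\varphi$ and upper tail $\bar\Phi$. A *sign* is a random variable with values $\pm1$, not necessarily symmetric. Eaton (1974) bounded $P\{|S(\theta)|\ge\alpha\}$ by a function of $\alpha$ alone, which is asymptotic to $(2e^3/9)P\{|Z|\ge\alpha\}$. His bound was later put in the following form.

PROPOSITION 1. *For $\alpha>0$, $P\{|S(\theta)|\ge\alpha\}\le(2e^3/9)P\{|Z|\ge\alpha\}$.*

PROOF. See Pinelis (1994).

Juškevičius and Šileikis (2026) extend this to vector-valued martingales. Inductive arguments have given constants below $2e^3/9=4.46\ldots$ (Bentkus (2007)), and for symmetric signs Bentkus and Dzindzalieta (2015) found the best constant, $3.178\ldots$. The closest result to ours is that of Pinelis (2012). For symmetric signs he replaced the constant by $1+14.11/\alpha$, confirming a conjecture of Efron (1969). His corollary for general $Y_i$ requires equal weights and identical distributions, and loses a factor $2$. Equal weights are not always optimal for symmetric signs (Pinelis (2015)).

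Here we find the least possible bound in Eaton's problem for every sufficiently large $\alpha$, for one tail and for two. Outside a discrete set of such $\alpha$, no symmetric variables attain it. Since $\alpha_0$ is not explicit, the earlier bounds are still needed for numerical work.

Take $\alpha\ge10$, and call the pairs $(n,m)$ described above *admissible*. For such a pair the function

$$q(\mu)=n\mu+\alpha\sqrt n(1+|\mu|)$$

is increasing, and $|\mu_{n,m}|\le4/n$. Put $G_1(\mu)=P\{N_{n,\mu}\ge m\}$ and $G_2(\mu)=P\{|N_{n,\mu}|\ge m\}$. Then

$$G_1'(\mu)=\tfrac n2P\{N_{n-1,\mu}=m-1\},\qquad G_2(\mu)=G_1(\mu)+G_1(-\mu).\tag{1.1}$$

So $G_1$ increases strictly on $(-1,1)$, and $G_2$ does so on $[0,1)$. Define

$$B_1(\alpha)=\max G_1(\mu_{n,m}),\qquad B_2(\alpha)=\max_{m\ge\alpha\sqrt n}G_2(\mu_{n,m}),$$

with both maxima over admissible pairs. The variable

$$T_{n,m}=\frac{N_{n,\mu}-n\mu}{\sqrt n(1+|\mu|)},\qquad\mu=\mu_{n,m},$$

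has the form $S(\theta)$, and

$$P\{T_{n,m}\ge\alpha\}=G_1(\mu_{n,m}),\qquad P\{|T_{n,m}|\ge\alpha\}\ge G_2(\mu_{n,m})\ \text{ if }m\ge\alpha\sqrt n.\tag{1.2}$$

We must show that no other sum does better. Section 2 proves that a nearly optimal sum of two-point variables is close to a lattice. Sections 3 and 4 compare such a sum with $T_{n,m}$, and Section 5 passes to general $Y_i$.

The gain that a lattice produces in normal approximation goes back to Esseen (1945), and smoothing by band-limited majorants is in the spirit of Prawitz (1972). He and Cheng (2026) prove a result of a similar kind for the Berry–Esseen constant at large sample sizes. Besides the Berry–Esseen theorem and the lemma and inequality of Hoeffding (1963), we use two known tools.

PROPOSITION 2. *Let $\xi_1,\dots,\xi_n$ be independent signs whose means lie in $(-1,1)$ and have average $\bar\mu$. If $m\equiv n\pmod2$ and $n\bar\mu+2\le m\le n$, then $P\{\sum\xi_i\ge m\}\le P\{N_{n,\bar\mu}\ge m\}$, with equality only if the means are equal.*

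PROOF. See Hoeffding (1956), Theorem 5.

The second tool is due to Graham and Vaaler (1981), and we include a short verification. Put

$$f(y)=e^{-y}1_{\{y\ge0\}},\qquad a(w)=\frac w{1-e^{-w}},\qquad\hat g(s)=\int g(y)e^{-isy}\,dy.$$

LEMMA 1. *For $t>0$ there is a continuous integrable $g_t$ such that $\hat g_t$ vanishes outside $[-\pi/t,\pi/t]$, $\int g_t=a(2t)$, and $0\le g_t(y)-f(y)\le\min(1,t^2/y^2)$.*

PROOF. Let $\lambda=2t$ and $g(y)=\pi^{-2}\sin^2(\pi y)\beta(y)$, where

$$\beta(y)=\sum_{j\ge0}e^{-\lambda j}\Big[\frac1{(y-j)^2}-\frac\lambda{y-j}\Big]+\frac{a(\lambda)}y.$$

The functions $e_j(y)=\sin\pi(y-j)/(\pi(y-j))$ are orthonormal, their transforms vanish outside $[-\pi,\pi]$, and $g=\sum e^{-\lambda j}[e_j^2-(-1)^j\lambda je_0e_j]$. Hence $g$ is integrable, $\int g=(1-e^{-\lambda})^{-1}$, and $\hat g$ vanishes outside $[-2\pi,2\pi]$. Moreover,

$$\beta(y)=\int_0^\infty e^{yw}[a(\lambda+w)-a(\lambda)]\,dw\qquad(y<0),$$

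$$\beta(y)-\frac{\pi^2e^{-\lambda y}}{\sin^2\pi y}=\int_0^\infty e^{-yw}[a(\lambda)-a(\lambda-w)]\,dw\qquad(y>0).$$

The first identity follows by termwise integration. In the second, both sides are holomorphic for $\operatorname{Re}y>0$, tend to $0$ at infinity in the strip $1\le\operatorname{Re}y\le2$, and satisfy

$$u(y+1)-e^{-\lambda}u(y)=\frac1{(y+1)^2}+\frac{a(\lambda)-\lambda}{y+1}-\frac{a(\lambda)e^{-\lambda}}y.$$

Their difference times $e^{\lambda y}$ is therefore periodic, and it vanishes by Liouville's theorem.

Since $0\le a'\le1$, both integrals lie in $[0,y^{-2}]$. Take $g_t(y)=g(y/(2t))$. ∎

## 2. The basic estimate

A *two-point sum at level $\alpha$* is a finite sum

$$W=\sum d_i(\xi_i-\mu_i),\qquad\sum d_i^2(1+|\mu_i|)^2\le\alpha^2,\tag{2.1}$$

where $d_i>0$ and the $\xi_i$ are independent signs with means $\mu_i\in(-1,1)$. If each $Y_i$ takes at most two values, then $\alpha S(\theta)$ has this form, and the threshold becomes $\alpha^2$.

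In Sections 2–4, $\alpha$ tends to infinity along an arbitrary sequence, and all objects may depend on $\alpha$. Assertions are made for all large $\alpha$ in the sequence. The positive constants $c,C$, and those implied by $O$, do not depend on $\alpha$.

Let $K(w,\mu)=\log(\cosh w+\mu\sinh w)-\mu w$, so that $\Lambda(z)=\sum K(d_iz,\mu_i)$ is the logarithm of $Ee^{zW}$. Expanding $\log\cosh w$ and $\log(1+\mu\tanh w)$ gives, for complex $|w|\le\frac12$,

$$K(w,\mu)=\tfrac12(1-\mu^2)w^2-\tfrac13\mu w^3-\tfrac1{12}w^4+O\big(|w|^3(|\mu|+|w|)^3\big).\tag{2.2}$$

Put $A=\alpha^2-\operatorname{Var}W$. By (2.1), $A\ge\alpha^2-\sum d_i^2\ge2\sum d_i^2|\mu_i|$. The first step combines tilting with the Berry–Esseen theorem, as in Pinelis (2012).

LEMMA 2. *If $P\{W\ge\alpha^2\}\ge\bar\Phi(\alpha)$, then*

$$A+\sum d_i^4=O(\alpha^{-2}).\tag{2.3}$$

PROOF. Let $D=\alpha^2/2-\Lambda(1)$. Markov's inequality gives $D\le\log\alpha+C$. From $K(d,\mu)\le d^2/2$ we get $2D\ge\alpha^2-\sum d_i^2\ge3\sum d_i^2\mu_i^2$, so $A\le3D$. By convexity, $K(d,\mu)\le\log\cosh(d(1+|\mu|))$, so $\sum\min(d_i^2,d_i^4)\le CD$. Treating $d_i\le1$ and $d_i>1$ separately, we deduce that $\sum d_i^3\le C\alpha\sqrt D$.

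For real $w\ge0$ we have $\partial_w^2K=1-\nu^2$, where $\nu=\tanh(w+\operatorname{artanh}\mu)$ and $|\nu^2-\mu^2|\le\min(1,2|\mu|w+w^2)$. Hence, under the law $\tilde P$ with density proportional to $e^W$, the mean and the variance of $W$ are both $\alpha^2+O(D)$.

By the Berry–Esseen theorem, the tilted distribution function of $W-\alpha^2$ is within $C\sqrt D/\alpha^2$ of the normal one with the same two moments. The density of that normal law is within $CD/\alpha^2$ of the density of $\alpha Z$. Now $f$ has variation $2$ and integral $1$, and $Ef(\alpha Z)=e^{\alpha^2/2}\bar\Phi(\alpha)\ge c/\alpha$. Therefore

$$P\{W\ge\alpha^2\}=e^{-\alpha^2/2-D}\tilde Ef(W-\alpha^2)\le\bar\Phi(\alpha)e^{-D}\big(1+C(D+\sqrt D)/\alpha\big).$$

It follows that $D\le C(D+\sqrt D)/\alpha$, so $D=O(\alpha^{-2})$. ∎

Assume (2.3), and let $I=\{i:d_i\le\alpha^{-3/2},\ |\mu_i|\le\frac12\}$. Define

$$\sigma^2=\sum_Id_i^2,\qquad\kappa=\frac1{12}\sum_Id_i^4,\qquad\tau=\frac{\sqrt{12\kappa}}\sigma,\qquad H=\frac A2+\frac1{12}\sum_{i\notin I}d_i^4.$$

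Then $\alpha^2-\sigma^2=O(\alpha^3H)=O(\alpha)$, and consequently

$$\tau=O(\alpha^{-2}),\qquad\kappa=\alpha^2\tau^2/12+O(H/\alpha).\tag{2.4}$$

Write $z=1+is$ and $M(s)=\big(\sum_{|\mu_i|\le1/2}\sin^2sd_i\big)^{1/2}$. A sign $\xi$ of mean $\nu$ satisfies

$$|Ee^{iw\xi}|^2=1-(1-\nu^2)\sin^2w.\tag{2.5}$$

Since $\max d_i\to0$, applying this under $\tilde P$ gives

$$|Ee^{z(W-\alpha^2)}|\le\exp\big(-\alpha^2/2-M(s)^2/3\big).\tag{2.6}$$

The product formula for the sine shows that $|\sin x|\ge\frac12|x|(1-x^2/\pi^2)_+$. Jensen's inequality with weights $d_i^2/\sigma^2$, $i\in I$, then yields

$$M(s)\ge\tfrac12\sigma|s|(1-s^2\tau^2/\pi^2)_+.\tag{2.7}$$

Finally, set

$$F(t,\kappa)=1-\frac1{\alpha^2}+\frac3{\alpha^4}+t+\frac{t^2}3-\kappa+\frac{3\kappa}{\alpha^2}-t\kappa+\frac{\kappa^2}2.$$

LEMMA 3. *Assume (2.3). Let $0<t=O(\alpha^{-2})$, and let $\omega(s)=z^{-1}+t+t^2/3+O(t^{11/6}|s|^{5/6}+t^4)$ for $|s|\le1$. Then*

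$$\frac1{2\pi}\int_{-1}^1\omega(s)Ee^{z(W-\alpha^2)}\,ds=\frac{\varphi(\alpha)}\alpha\Big[F(t,\kappa)-(1+o(1))H+O(\alpha^{-9/2})\Big].$$

PROOF. Write $Ee^{z(W-\alpha^2)}=\exp(-\alpha^2/2-\alpha^2s^2/2-\Delta)$, where $\Delta=\alpha^2z^2/2-\Lambda(z)$. By (2.2) and the bound $\max d_i=O(\alpha^{-1/2})$,

$$\begin{aligned}\Delta&=\tfrac12Az^2+\tfrac1{12}z^4\sum d_i^4+O\Big(\sum|\mu_i|d_i^3+\sum d_i^6\Big)\\&=\kappa z^4+H\big(1+O(|s|+\alpha^{-1/2})\big)+O(\alpha^{-5}).\end{aligned}$$

Thus $\omega e^{-\Delta}$ equals

$$z^{-1}+t+\tfrac13t^2-\kappa z^3-t\kappa z^4+\tfrac12\kappa^2z^7-H\big(1+O(|s|+\alpha^{-1/2})\big)+O\big(\alpha^{-11/3}|s|^{5/6}+\alpha^{-5}\big).$$

Integrate against the $N(0,\alpha^{-2})$ density of $s$. Up to $O(\alpha^{-6})$, the integrals of $z^{-1}$ and $z^3$ are $1-\alpha^{-2}+3\alpha^{-4}$ and $1-3\alpha^{-2}$. Those of $z^4$ and $z^7$ are $1+O(\alpha^{-2})$. ∎

For bounded $u$, substitution gives

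$$F\Big(\frac{6u}{\alpha^2},\frac{3u^2}{\alpha^2}\Big)=1+\frac2{\alpha^2}+\frac{21}{2\alpha^4}-\frac{3(u-1)^2}{\alpha^2}+O\Big(\frac{|u-1|}{\alpha^4}\Big).\tag{2.8}$$

Accordingly, define

$$\Psi(\alpha)=\frac{\varphi(\alpha)}\alpha\Big(1+\frac2{\alpha^2}+\frac{21}{2\alpha^4}\Big)=\bar\Phi(\alpha)\Big(1+\frac3{\alpha^2}+\frac{21}{2\alpha^4}+O(\alpha^{-6})\Big).\tag{2.9}$$

PROPOSITION 3. *Both $B_1(\alpha)$ and $B_2(\alpha)/2$ are at least $\Psi(\alpha)(1-O(\alpha^{-9/2}))$.*

PROOF. Put $x_j=2j^2/\alpha^2$. Choose an integer $j_0=\alpha^4/12+O(\alpha^2)$ for which $(4j_0+2)/\alpha^2$ has fractional part below $4/\alpha^2$. For $0\le i\le\alpha$, the increment $x_{j_0+i+1}-x_{j_0+i}$ is congruent modulo $1$ to a number in $[4i/\alpha^2,4(i+1)/\alpha^2)$. These numbers are below $5/\alpha$, and their sum exceeds $1$. Hence some $x_j$ with $j=\alpha^4/12+O(\alpha^2)$ has fractional part below $5/\alpha$.

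Take $m=2j$, $n=2\lfloor x_j\rfloor$ and $\alpha'=m/\sqrt n$. The pair is admissible, and $0\le\alpha'^2-\alpha^2=O(\alpha^{-5})$. By monotonicity, $B_1(\alpha)$ and $B_2(\alpha)/2$ are at least $P\{N_{n,0}\ge m\}$.

If $L$ takes finitely many values, all in $m+2\mathbb Z$, then for $t>0$

$$P\{L\ge m\}=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{Ee^{\zeta(L-m)}}{1-e^{-2\zeta}}\,dw,\qquad\zeta=t+iw.\tag{2.10}$$

Use this with $L=N_{n,0}$, $t=m/n$ and $w=ts$. The sum $tL$ is a two-point sum at level $\alpha'$ satisfying (2.3), with $H=0$ and $\kappa=\alpha'^2t^2/12$. By (2.6), the range $|s|>1$ contributes $O(e^{-\alpha^2/2-c\alpha^2})$. On $|s|\le1$, Lemma 3 applies with $\omega(s)=a(2tz)/z$. Since $\alpha'^2t/6=1+O(\alpha^{-2})$, (2.8) gives

$$P\{N_{n,0}\ge m\}=\Psi(\alpha')(1+O(\alpha^{-9/2})).$$

Finally, $\Psi(\alpha')=\Psi(\alpha)(1+O(\alpha^{-5}))$. ∎

Call $W$ *nearly extremal* if $P\{W\ge\alpha^2\}\ge\Psi(\alpha)(1-O(\alpha^{-9/2}))$. Lemma 2 applies to such sums.

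PROPOSITION 4. *If $W$ is nearly extremal, then*

$$P\{W\ge\alpha^2\}=\Psi(\alpha)(1+O(\alpha^{-9/2})),\qquad H=O(\alpha^{-9/2}),\qquad\tau\sim6\alpha^{-2}.$$

*Also, $M(\pi/h_0)=O(1)$ for some $h_0$ with $3\tau/4\le h_0\le(1+o(1))\tau$.*

PROOF. Let $0<t=O(\alpha^{-2})$. Since $1_{\{y\ge0\}}\le e^yg_t(y)$,

$$P\{W\ge\alpha^2\}\le\frac1{2\pi}\int_{-\pi/t}^{\pi/t}\hat g_t(s)Ee^{z(W-\alpha^2)}\,ds.$$

We have $\hat f(s)=1/z$. Lemma 1 and the inequality $|e^{ix}-1|\le2|x|^{5/6}$ show that $\omega=\hat g_t$ satisfies the hypothesis of Lemma 3. Also $|\hat g_t(s)|\le|s|^{-1}+2t$. Hence

$$\frac{\alpha P\{W\ge\alpha^2\}}{\varphi(\alpha)}\le F(t,\kappa)-(1+o(1))H+O(\alpha^{-9/2})+C\alpha\int_1^{\pi/t}(s^{-1}+t)e^{-M(s)^2/3}\,ds.\tag{2.11}$$

First take $t=t_1=(1+\alpha^{-5/2})\max(\tau,\alpha^{-2})$. By (2.7), $M(s)\ge c\alpha$ on $[1,\pi/(2t_1)]$ and $M(s)\ge c\alpha^{1/2}$ on $[\pi/(2t_1),\pi/t_1]$. So the last term of (2.11) is $O(e^{-c\alpha})$. If $\tau<\alpha^{-2}$, the right side is at most $1+O(\alpha^{-4})$, contrary to near extremality. Thus $t_1=\tau+O(\alpha^{-9/2})$. With $u=\alpha^2\tau/6$, (2.4) and (2.8) bound the right side by

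$$1+\frac2{\alpha^2}+\frac{21}{2\alpha^4}-\frac{2(u-1)^2}{\alpha^2}-\frac H2+O(\alpha^{-9/2}).$$

This proves the first three assertions.

Next take $t=t_2=3\tau/4$. Then $F(t_2,\kappa)=1+(\frac12+o(1))\alpha^{-2}$, so the last term of (2.11) is at least $\alpha^{-2}$. With $J=[\pi/t_1,\pi/t_2]$, it follows that

$$\int_Je^{-M(s)^2/3}\,ds\ge c/\alpha.$$

Let $s_0$ minimize $M$ on $J$. The length of $J$ is less than $\pi/(2\tau)$, so (2.7) and Minkowski's inequality give

$$c\alpha|s-s_0|\le M(s-s_0)\le M(s)+M(s_0)\le2M(s),\qquad s\in J.$$

Thus $M(s)^2\ge M(s_0)^2/2+c\alpha^2(s-s_0)^2$ on $J$, and the integral is at most $Ce^{-M(s_0)^2/6}/\alpha$. Hence $M(s_0)=O(1)$. Take $h_0=\pi/s_0$. ∎

Call $L=\sum k_i\xi_i$, with integers $k_i\ge0$ and $n=\sum k_i^2$, *regular* if

$$n\asymp\alpha^6,\quad\max k_i=O(\alpha),\quad\sum k_i^4\le2n,\quad\sum k_i^2|\mu_i|=O(1),\quad\max_{k_i\ge1}|\mu_i|=o(1).$$

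The third condition implies that at least $2n/3$ of the $k_i$ equal $1$.

PROPOSITION 5. *If $W$ is nearly extremal, one can write $d_i=h(k_i+\varepsilon_i)$, with $h>0$, so that:*

(a) *$L=\sum k_i\xi_i$ is regular and $\alpha^6/50\le n\le\alpha^6/10$;*

(b) *$\sum\varepsilon_i^2=O(1)$, $\max|\varepsilon_i|\le\frac23$, $\sum(k_i^2+\varepsilon_i^2)|\mu_i|=O(\alpha^{-1/2})$, and $\sum k_i\varepsilon_i(1+|\mu_i|)^2=0$;*

(c) *with $\bar\mu=n^{-1}\sum k_i\mu_i$ and $y=\alpha^2/h$, one has $\alpha\sqrt n(1+|\bar\mu|)\le y\le\alpha\sqrt n+o(1)$.*

PROOF. Let $k_i$ be an integer nearest to $d_i/h_0$. Then

$$\sum(d_i/h_0-k_i)^2\le M(\pi/h_0)^2/4+A/h_0^2=O(1).$$

Proposition 4 gives $\sum d_i^2\sim\alpha^2$ and $\sum d_i^4\sim\alpha^2\tau^2$. By Minkowski's inequality, $n\sim\alpha^2/h_0^2$ and $\sum k_i^4\sim n\tau^2/h_0^2\le16n/9$. Since $k_i\le2d_i/h_0$, the bound on $H$ gives $\max k_i=O(\alpha^{7/8})$ and $\sum k_i^2|\mu_i|=O(\alpha^{-1/2})$. This proves (a).

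Put $\gamma_i=(1+|\mu_i|)^2$, and let $h$ minimize $\sum\gamma_i(d_i-hk_i)^2$. Then $\sum\gamma_ik_i\varepsilon_i=0$. Comparison with $h_0$ gives $|h-h_0|\sqrt n=O(h_0)$ and $\sum\varepsilon_i^2=O(1)$. Hence $|\varepsilon_i|\le\frac12+O((1+k_i)/\sqrt n)\le\frac23$. When $k_i=0$ we have $\varepsilon_i=d_i/h$, so $\sum\varepsilon_i^2|\mu_i|\le\sum k_i^2|\mu_i|+A/h^2$. This proves (b).

By (2.1), orthogonality and Jensen's inequality,

$$\alpha^2/h^2\ge\sum\gamma_ik_i^2\ge n\Big(1+n^{-1}\sum k_i^2|\mu_i|\Big)^2\ge n(1+|\bar\mu|)^2.$$

Also $\sum k_i\varepsilon_i=\sum(1-\gamma_i)k_i\varepsilon_i=o(1)$, so $\alpha^2/h^2\le\sum(k_i+\varepsilon_i)^2+A/h^2=n+O(1)$. This proves (c). ∎

With $R=\sum\varepsilon_i(\xi_i-\mu_i)$, we now have

$$W/h=L-n\bar\mu+R.\tag{2.12}$$

## 3. Sums close to a lattice

Let $L$ be regular, and put

$$t=\alpha/\sqrt n\asymp\alpha^{-2},\qquad p=2\varphi(\alpha)/\sqrt n\asymp\alpha^{-2}\Psi(\alpha).$$

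Throughout this section $\ell$ and $m$ have the parity of $n$, and $m=\alpha\sqrt n+O(1)$. Let $P^*$ have density proportional to $e^{tL}$. Under $P^*$ the signs are independent, with means

$$\nu_i=\tanh(tk_i+\operatorname{artanh}\mu_i)=\mu_i+tk_i+O\big(tk_i(\mu_i^2+t^2k_i^2)\big).\tag{3.1}$$

Regularity and (2.2) give

$$\max_{k_i\ge1}|\nu_i|=o(1),\qquad E^*L=\alpha\sqrt n+O(1),\qquad Ee^{tL}\sim e^{\alpha^2/2}.$$

By (2.5), applied to the indices with $k_i=1$,

$$|E^*e^{iwL}|\le e^{-cnw^2},\qquad|w|\le\pi/2.\tag{3.2}$$

LEMMA 4. *Let $X=\sum_{k_i\ge1}\beta_i(\xi_i-\nu_i)$, where $\sum\beta_i^2\le1$ and $\sum\beta_ik_i=o(\sqrt n)$. For each fixed real $\lambda$ and all $\ell$,*

$$E[e^{\lambda X};L=\ell]\le C_\lambda\,p\,e^{t|\ell-m|}.\tag{3.3}$$

*If $\ell=m+O(1)$, then $P\{L=\ell\}\sim p$, and $E[\psi(X)\mid L=\ell]-E^*\psi(X)\to0$ uniformly over $1$-Lipschitz functions $\psi$.*

PROOF. Let $P^\lambda$ have density proportional to $e^{tL+\lambda X}$. Under it the signs have means $\nu_i'=\nu_i+\lambda\beta_i+O(|\beta_i|(\nu_i^2+\beta_i^2))$. Hence $E^\lambda L=m+o(\sqrt n)$ and $\sum k_i^2\nu_i'^2=o(n)$. In particular, (3.2) also holds for $P^\lambda$. By Lindeberg's theorem, $(L-m)/\sqrt n$ is asymptotically standard normal under $P^\lambda$.

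Fourier inversion on $[-\pi/2,\pi/2]$ gives $P^\lambda\{L=\ell\}\le C/\sqrt n$ for all $\ell$. By dominated convergence, it also gives $P^\lambda\{L=\ell\}\sim2\varphi(0)/\sqrt n$ for $\ell=m+O(1)$. Now

$$E[e^{\lambda X};L=\ell]=e^{-t\ell}\,Ee^{tL}\,E^*e^{\lambda X}\,P^\lambda\{L=\ell\},\qquad E^*e^{\lambda X}\le e^{\lambda^2/2}.$$

This proves (3.3). For $\ell=m+O(1)$, it also shows that $P\{L=\ell\}\sim p$ and $E[e^{\lambda X}\mid L=\ell]\sim E^*e^{\lambda X}$.

Every subsequence therefore has a further subsequence along which the two laws of $X$ converge to a common limit, with bounded exponential moments. So their $L^1$ Wasserstein distance tends to $0$, which is the last assertion. ∎

PROPOSITION 6. *If $L$ is regular and $\bar\mu=EL/n$, then*

$$P\{L\ge m\}\le P\{N_{n,\bar\mu}\ge m\}-ct^3p\,1_{\{\max k_i\ge2\}}.$$

PROOF. Suppose that a term $k\xi$ of $L$ has $k\ge2$ and $E\xi=\mu$. Replace it by $k^2$ independent signs of mean $\mu/k$, and call the result $L'$. This preserves $n$, the mean, and all the bounds in the definition of regularity. The estimates below are therefore uniform over successive replacements.

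For $\zeta=t+iw$ with $|w|\le t\alpha^{-1/2}$, (2.2) gives

$$\begin{aligned}\log\frac{Ee^{\zeta L'}}{Ee^{\zeta L}}&=k^2K(\zeta,\mu/k)-K(k\zeta,\mu)\\&=(k^2-1)\zeta^2\Big(\frac{\mu^2}2+\frac{\mu k\zeta}3+\frac{k^2\zeta^2}{12}\Big)+O\big(k^3t^3(|\mu|+kt)^3\big).\end{aligned}$$

Let $\delta$ be the main term at $\zeta=t$. The quadratic form in parentheses is positive definite, so $\delta\asymp k^2t^2(\mu^2+k^2t^2)$. In particular, $ct^4\le\delta=o(1)$, and the ratio of the two transforms is $1+\delta(1+o(1))$ throughout this range.

Subtract the formulas (2.10) for $L'$ and $L$. On the range just considered, $1-e^{-2\zeta}\sim2t$. By (3.2) and Lemma 4, this range contributes $(1+o(1))\delta p/(2t)$. By (3.2) for both sums, the rest contributes $O(t^{-1}e^{-\alpha^2/2-c\alpha})$. Thus

$$P\{L'\ge m\}\ge P\{L\ge m\}+ct^3p.$$

Repeat until no $k_i$ exceeds $1$, and apply Proposition 2. ∎

We turn to the remainder in (2.12). Write $R=R_0+R_1$, where $R_0$ collects the terms with $k_i=0$. Then $R_0$ is independent of $(L,R_1)$. Put

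$$V=\operatorname{Var}R_0,\qquad b=\Big(\sum_{k_i\ge1}\varepsilon_i^2\Big)^{1/2}.$$

The next estimate has no additive error term, which is why it leads to an exact bound.

PROPOSITION 7. *Assume (a) and (b) of Proposition 5. For $|r|\le1$,*

$$P\{L+R\ge m+r\}\le P\{L\ge m\}-\tfrac12pr-cp(|r|+b+V).\tag{3.4}$$

*Moreover, $P\{L=m,\ R_1\le0\}\ge cp$.*

PROOF. In Lemma 4 take $\beta_i=\varepsilon_i/b$, or $\beta_i=0$ if $b=0$. By (b), $\sum\beta_ik_i=O(\sum k_i|\mu_i|)=o(1)$. We have $R_1=b(X+x_0)$, where by (3.1)

$$x_0=\sum\beta_i(\nu_i-\mu_i)=o(1)+O(t^3\sqrt n\max k_i)=o(1).$$

If $b>0$, then under $P^*$ the variable $X$ has mean $0$, variance $1-o(1)$ and bounded fourth moment. Hence $E^*X_-=\frac12E^*|X|\ge c$. By Lemma 4, given $L=m$, the negative part of $X+x_0$ has mean at least $c$ and bounded second moment. The Cauchy–Schwarz inequality gives the last assertion, which is immediate if $b=0$.

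For (3.4), put

$$U=R_0+bX-r=\sum\varepsilon_i(\xi_i-\nu_i)-r,\qquad\eta=E^*\operatorname{dist}(U,2\mathbb Z),\qquad v=\operatorname{Var}^*U.$$

We first show that

$$v+|r|+E^*|U|+b+V\le C\eta.\tag{3.5}$$

We have $|1-E^*e^{i\pi U}|\le\pi\eta$. Since $|\varepsilon_i|\le\frac23$, (2.5) gives $|E^*e^{i\pi U}|\le e^{-cv}$. As $v=O(1)$, it follows that $V\le v\le C\eta$. Next,

$$2|r|\le|1-e^{-i\pi r}|\le\pi\eta+\pi^2v/2\le C\eta.$$

The inequality $|u|\le\operatorname{dist}(u,2\mathbb Z)+u^2$ now gives $E^*|U|\le C\eta$. Finally, $cb\le bE^*|X|\le E^*|U+r|$ by Jensen's inequality. This proves (3.5). If $\eta=0$, then $R=r=0$ and (3.4) is trivial, so assume $\eta>0$.

Let $\psi(u)=\min(1,(1+u)_+)$, which majorizes $1_{\{u\ge0\}}$ and agrees with it on $2\mathbb Z$. For even $j$, put $\psi_j(u)=\psi(j+u)-\psi(j)$. Then

$$P\{L+R\ge m+r\}-P\{L\ge m\}\le\sum_jE[\psi_j(R-r);L=m+j],\tag{3.6}$$

and

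$$\sum_j\psi_j(u)=\tfrac12u-\tfrac12\operatorname{dist}(u,2\mathbb Z).\tag{3.7}$$

Each $\psi_j$ is $1$-Lipschitz and vanishes at $0$. So, for fixed $j$, Lemma 4 and (3.5) give

$$E[\psi_j(R-r);L=m+j]=p(1+o(1))\big(E^*\psi_j(U)+o(b)\big)=p\big(E^*\psi_j(U)+o(\eta)\big).\tag{3.8}$$

To sum over $j$ we need a dominating bound. By convexity,

$$2(\cosh R-1)\le(\cosh2R_0-1)+(\cosh2R_1-1).$$

The summands of $R_0$ are bounded and centered, so $E\cosh2R_0-1\le e^{CV}-1\le C\eta$. Since $b=O(1)$, we also have $\cosh2R_1-1\le Cb^2\cosh(CX)$. Thus (3.3) gives

$$E[\cosh R-1;L=m+j]\le C\eta pe^{t|j|}.$$

The argument used for $R_0$ also gives $E^*\cosh(U+r)-1\le C\eta$. For $|j|\ge4$, we have $|\psi_j(u-r)|\le1_{\{|u|\ge|j|/2\}}$. By Markov's inequality, both the left side of (3.8) and $pE^*\psi_j(U)$ are $O(\eta pe^{-|j|/4})$.

We may therefore sum (3.8). By (3.7), the right side of (3.6) equals $p(-r/2-\eta/2+o(\eta))$. Now (3.5) gives (3.4). ∎

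## 4. The inequalities for two-point variables

For admissible $(n,m)$ and $n\mu=O(1)$, the sum $N_{n-1,\mu}$ is regular. Hence (1.1) and Lemma 4 give

$$G_1'(\mu)=(1+o(1))np/2,\qquad G_2'(\mu)=o(np).\tag{4.1}$$

THEOREM 1. *For all sufficiently large $\alpha$, every two-point sum at level $\alpha$ satisfies $P\{W\ge\alpha^2\}\le B_1(\alpha)$. Equality requires that the summands of $W$ be distributed as those of $\alpha T_{n,m}$ for an admissible pair.*

PROOF. It suffices to prove the conclusions along any sequence with $\alpha\to\infty$ and $P\{W\ge\alpha^2\}\ge B_1(\alpha)$. By Proposition 3, $W$ is then nearly extremal. Apply Proposition 5, and write

$$y+n\bar\mu=m+r,\qquad m\equiv n\pmod2,\quad|r|\le1.$$

Since $n\bar\mu=o(1)$, the pair $(n,m)$ is admissible. By (2.12), $\{W\ge\alpha^2\}=\{L+R\ge m+r\}$.

Let $\mu'$ solve $q(\mu')=m+r$. By (c), $\bar\mu\le\mu'$. The slopes of $q$ are $n(1\pm t)$, so (4.1) gives $G_1(\mu')=G_1(\mu_{n,m})+(1+o(1))pr/2$. Propositions 6 and 7 now yield

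$$\begin{aligned}P\{W\ge\alpha^2\}&\le G_1(\bar\mu)-\tfrac12pr-cp(|r|+b+V)\\&\le B_1(\alpha)-\tfrac c2p(|r|+b+V).\end{aligned}\tag{4.2}$$

This proves the inequality.

Equality forces $r=b=V=0$, so every $\varepsilon_i$ vanishes and every $k_i$ is positive. Proposition 6 then forces $k_i=1$, and Proposition 2 forces $\mu_i=\bar\mu$. Strict monotonicity of $G_1$ gives $\bar\mu=\mu_{n,m}$. Finally, $y=m-n\bar\mu=\alpha\sqrt n(1+|\bar\mu|)$, which identifies $h$. ∎

Apply Proposition 4 to a sum $\alpha T_{n,m}$ that attains $B_1$. By (1.2) and Theorem 1, $B_2\le2B_1$. Together with Proposition 3, this gives

$$B_1(\alpha)=\Psi(\alpha)(1+O(\alpha^{-9/2})),\qquad B_2(\alpha)=2\Psi(\alpha)(1+O(\alpha^{-9/2})).\tag{4.3}$$

The exact bound for two tails needs a further argument, because a change of $\mu$ that increases one tail decreases the other.

THEOREM 2. *For all sufficiently large $\alpha$, every two-point sum at level $\alpha$ satisfies $P\{|W|\ge\alpha^2\}\le B_2(\alpha)$. If equality holds and all $\mu_i=0$, then $m=\alpha\sqrt n$ for some admissible pair.*

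PROOF. Consider a sequence with $P\{|W|\ge\alpha^2\}\ge B_2(\alpha)$. By Theorem 1 and (4.3), both $W$ and $-W$ are nearly extremal. The same $h,k_i,\varepsilon_i$ satisfy (a)–(c) for both, and we may assume $\bar\mu\ge0$.

Write $y\pm n\bar\mu=m_\pm+r_\pm$ as before. Applying (4.2) to $\pm W$ and using (4.3), we get

$$|r_+|+|r_-|+b+V=O(\alpha^{-5/2}).\tag{4.4}$$

Since $n\bar\mu=o(1)$, the integers $m_+$ and $m_-$ have a common value $m\asymp\alpha^4$. Also

$$\sum\varepsilon_i^2\le b^2+V+\sum\varepsilon_i^2|\mu_i|=O(\alpha^{-1/2}).\tag{4.5}$$

Define the probability gained and lost in the upper tail by adding $R$:

$$g_+=P\{L<m,\ L+R\ge m+r_+\},\qquad l_+=P\{L\ge m,\ L+R<m+r_+\}.$$

Define $g_-,l_-$ in the same way from $-L,-R,r_-$. With $g=g_++g_-$ and $l=l_++l_-$,

$$P\{|W|\ge\alpha^2\}=P\{|L|\ge m\}+g-l.$$

We claim that

$$P\{|W|\ge\alpha^2\}\le G_2(\bar\mu)-l/2.\tag{4.6}$$

In both cases below we use

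$$g_+=\sum_{j=2,4,\dots}P\{L=m-j,\ R\ge j+r_+\}.\tag{4.7}$$

*Case 1: some $k_i\ge2$.* By (4.5) and Hoeffding's lemma, $E\exp(\alpha^{1/4}R_0)\le C$. Since $\alpha^{1/4}b\le1$, (3.3) gives $E[\exp(\alpha^{1/4}R);L=m-j]\le Cpe^{tj}$. Hence $g_+=O(p\exp(-\alpha^{1/4}))=o(t^3p)$, and the same holds for $g_-$. Proposition 6, applied to $\pm L$, proves (4.6).

*Case 2: all $k_i\le1$.* By Proposition 6 and symmetry, it is enough to show that $g_+\le l_-/2$.

The $n$ signs in $L$ satisfy $\sum|\mu_i|=o(1)$. Their joint density $\prod(1+\mu_i\xi_i)$ with respect to the uniform law is therefore $1+o(1)$, uniformly. Let $P^\circ$ make these signs symmetric and leave the other signs unchanged. The formula defining $R$ is also unchanged.

Under $P^\circ$, one passes from the conditional law given $L=m-j$ to that given $L=-m$ by reversing $|2m-j|/2$ randomly chosen signs of the appropriate value. By (4.4), this changes $R$ by at most $2b\sqrt{m+j}\le j/8$. Put $Q(x)=P^\circ\{R\ge x\mid L=-m\}$. Then (4.7) and Lemma 4 give

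$$g_+\le Cp\sum_{j=2,4,\dots}e^{tj}Q(3j/4),\qquad l_-\ge P\{L=-m,\ R>-r_-\}\ge cpQ(1/4).\tag{4.8}$$

To generate the signs given $L=-m$, choose $m$ of them at random to equal $-1$. Pair the others at random, and give each pair the values $(1,-1)$ or $(-1,1)$ by a fair toss. Condition on the chosen set and on the pairing. Then $R$ is a constant of size at most $b\sqrt m+o(1)=o(1)$, plus a sum of independent centered terms. By (4.5), the squares of the bounds on these terms add up to $O(\alpha^{-1/2})$.

We use a first-passage argument of the kind in Hoffmann-Jørgensen (1974). Let $\pi_0$ be the conditional probability that some partial sum, including the constant, reaches $\frac12$. At the first such time the partial sum is at most $1$. Hoeffding's inequality for the remaining terms shows that, conditionally, $R\ge\frac14$ has probability at least $\pi_0/2$. It also shows that, for $j\ge2$, $R\ge3j/4$ has probability at most $\pi_0\exp(-c\alpha^{1/2}j^2)$. Averaging gives

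$$Q(3j/4)\le2\exp(-c\alpha^{1/2}j^2)\,Q(1/4).$$

By (4.8), $g_+\le l_-/2$ for large $\alpha$. This completes the proof of (4.6).

Next we show that $m\ge\alpha\sqrt n$. Otherwise $r_++r_-=2(y-m)>0$, so every value of $R_0$ satisfies $R_0<r_+$ or $R_0>-r_-$. The last assertion of Proposition 7, applied to $\pm W$, gives

$$l\ge P\{R_0<r_+\}P\{L=m,R_1\le0\}+P\{R_0>-r_-\}P\{L=-m,R_1\ge0\}\ge cp.$$

By (c) and (4.4), $m=\alpha\sqrt n+o(1)$, so $n\mu_{n,m}=o(1)$. Thus (4.1) and (4.3) give

$$G_2(\bar\mu)=2G_1(\mu_{n,m})+o(p)\le B_2(\alpha)+o(p).$$

Then (4.6) gives $P\{|W|\ge\alpha^2\}<B_2(\alpha)$, a contradiction. Hence $m\ge\alpha\sqrt n$ and $\mu_{n,m}\ge0$.

Suppose that $\bar\mu>\mu_{n,m}$. By (c),

$$0<n(\bar\mu-\mu_{n,m})\le q(\bar\mu)-m\le r_+.$$

So $G_2(\bar\mu)\le G_2(\mu_{n,m})+o(pr_+)$ by (4.1), whereas $l\ge l_+-g_+\ge pr_+/2$ by (3.4). Therefore, whether or not $\bar\mu>\mu_{n,m}$, (4.6) yields

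$$P\{|W|\ge\alpha^2\}\le G_2\big(\min(\bar\mu,\mu_{n,m})\big)\le G_2(\mu_{n,m})\le B_2(\alpha).$$

If $\bar\mu=0$, equality forces $\mu_{n,m}=0$, that is, $m=\alpha\sqrt n$. ∎

## 5. General bounded random variables

Choose $\alpha_0\ge10$ so that Theorems 1 and 2 hold for $\alpha\ge\alpha_0$.

THEOREM 3. *Let the $Y_i$ be finitely many independent random variables with $EY_i=0$ and $|Y_i|\le1$, and let $\sum\theta_i^2=1$. For $\alpha\ge\alpha_0$,*

$$P\{S(\theta)\ge\alpha\}\le B_1(\alpha),\qquad P\{|S(\theta)|\ge\alpha\}\le B_2(\alpha).\tag{5.1}$$

*Each bound is attained by some $T_{n,m}$. Equality in the first requires that the nonzero terms $\theta_iY_i$ be distributed as the $n$ terms of $T_{n,m}$ for an admissible pair.*

PROOF. A nondegenerate centered law $\rho$ on $[-1,1]$ is a mixture of the point mass at $0$ and of centered laws on two points $\{-u,v\}$, with $0<u,v\le1$. The mixing measure for the two-point laws is

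$$\frac{(u+v)\,\rho(-du)\,\rho(dv)}{\int x_+\,\rho(dx)}.$$

Choose a component independently for each $Y_i$. Given these choices, $\alpha S(\theta)$ is a two-point sum at level $\alpha$. Averaging Theorems 1 and 2 proves (5.1), and (1.2) shows that both bounds are attained.

If the first bound is attained, it is attained for almost every choice of components. By Theorem 1, the constraint in (2.1) is then an equality, so no index with $\theta_i\ne0$ receives the point mass. There are at least two such indices. The component laws of their terms $\theta_iY_i$ are chosen independently and are almost surely equal, so they are not random. Theorem 1 identifies them. ∎

COROLLARY 1. *As $\alpha\to\infty$, with the supremum taken over all sums $S(\theta)$,*

$$\sup\frac{P\{|S(\theta)|\ge\alpha\}}{P\{|Z|\ge\alpha\}}=1+\frac3{\alpha^2}+\frac{21}{2\alpha^4}+O(\alpha^{-9/2}).$$

*The same expansion holds for one tail, and in both cases the maximizing pairs satisfy $n\sim\alpha^6/36$. There is an absolute constant $C$ such that, for every $\alpha>0$,*

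$$P\{|S(\theta)|\ge\alpha\}\le\Big(1+\frac3{\alpha^2}+\frac C{\alpha^4}\Big)P\{|Z|\ge\alpha\},$$

*and the coefficient $3$ cannot be lowered.*

PROOF. The expansions follow from Theorem 3, (4.3) and (2.9). For a maximizing pair, $\alpha T_{n,m}$ is nearly extremal and has $\tau\sim\alpha/\sqrt n$, so Proposition 4 gives $n\sim\alpha^6/36$. The last inequality follows from the expansion for large $\alpha$. On the remaining bounded range, its right side exceeds $1$ when $C$ is large. ∎

COROLLARY 2. *Let $\alpha\ge\alpha_0$, and suppose that $\alpha\sqrt n$ is not an integer for any integer $1\le n\le\alpha^6/10$. (This excludes finitely many $\alpha$ in each bounded interval.) Then both inequalities in (5.1) are strict whenever all the $Y_i$ are symmetric.*

PROOF. Every admissible pair has $\mu_{n,m}\ne0$, so the terms of $T_{n,m}$ are not symmetric. Theorem 3 then settles the first inequality. For the second, a symmetric law is a mixture of symmetric laws on at most two points, and Theorem 2 gives strict inequality for each choice of components. ∎
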